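# A Short Proof of the Uniform Bahadur Representation for LASSO-Driven Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous inference in the regression systems of Chernozhukov, Härdle, Huang and Wang (2021) rests on a uniform Bahadur representation for many $Z$-estimators with dependent data. We derive it from the scalar inequality $e^{y-y^2}\le 1+y$, without importing any concentration theorem. The remainder, the moment order, the range of dependence and the growth rates are those of the original. The printed statement needs a correction, as we show by a least squares counterexample. Our theorem therefore spells out some conventions of the original proof and adds one condition: score increments must be small in the sample, and not only in the population. This condition follows from a bound asserted in the original proof. We also give primitive conditions for it in mean and median regression.

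*JEL classification:* C12, C22, C55

*Keywords:* Bahadur representation, $Z$-estimation, functional dependence, maximal inequality, martingale

## 1 Introduction

Large networks of time series are often estimated by running one sparse regression for each node. To test many links at once, one de-biases the LASSO estimates and replaces each of them by an average of scores. The replacement has to be accurate for all links simultaneously. Theorem 5.4 of Chernozhukov, Härdle, Huang and Wang (2021), hereafter CHHW, supplies this step, and their joint confidence regions are deduced from it. Our numbering of their results follows arXiv:1806.05081.

One question is how much probability theory this theorem needs. The only proof we know is the original one. Its Lemmas B.6–B.8 repeatedly apply the high-dimensional Nagaev inequality of Zhang and Wu (2017). That inequality in turn requires dyadic blocking, a Fuk–Nagaev inequality for random vectors, and the Banach space martingale inequality of Pinelis (1994).

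Another question concerns the statement itself. The proof of Lemma B.6 in CHHW bounds the dependence adjusted norms of certain martingale differences by their moments. Such a bound can fail when volatility is persistent, and so can the theorem. **The statement as printed is false, and we prove a corrected version.** The added condition, called (S) below, holds whenever that bound does. It therefore excludes no model in which the original argument is valid.

This note makes three contributions. The first is a self-contained proof in which a single exponential bound controls both the martingale part and the predictable part of the empirical process. The key observation is that a stationary causal sum is a reverse martingale whose square function can be bounded lag by lag. At each lag one only has to add independent nonnegative variables. The second contribution is the resulting maximal inequality in expectation, whose polynomial term carries one logarithm of the dimension instead of its power $3/2$. The third is the counterexample, together with a verification of (S) for the two scores used by CHHW.

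Several ingredients come from earlier work. The passage from a uniform expansion to the estimator follows Belloni, Chernozhukov and Kato (2015), as does that of CHHW. Measuring the empirical error relative to the population moment is an idea of Pakes and Pollard (1989). The dependence measure is due to Wu (2005). The split into martingale and predictable parts appears in Wu (2007) and in CHHW. The scalar inequality is used by Cesa-Bianchi, Mansour and Stoltz (2007), and related supermartingales by Fan, Grama and Liu (2015). The closest precedent for our maximal inequality is the scalar Rosenthal inequality of Liu, Xiao and Wu (2013), from which we take the decomposition by lags.

Among related results, Phandoidaen and Richter (2021) treat nonsmooth classes under conditions on one-step conditional second moments, which play a role similar to (S). Adamek, Smeekes and Wilms (2023) study the de-sparsified least squares LASSO. Luo and Zhou (2026) obtain a Bahadur representation for sieve estimators with convex loss. These papers do not cover the general orthogonal scores considered here.

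We write $|\cdot|_p$ for entrywise norms, $\|V\|_p=(E|V|^p)^{1/p}$ and $E_nV=n^{-1}\sum_{t=1}^nV_t$. The relations $a\lesssim b$ and $a\lesssim_P b$ mean $a=O(b)$ and $a=O_P(b)$. All bounds are uniform over the target parameters. Outer probability is understood where needed.

Section 2 sets up the model and Section 3 states the results. Proofs are in the supplementary material, where Sections A.1 and A.2 contain the whole proof of the main theorem.

## 2 The System Model

Consider the equations
$$Y_{j,t}=X_{j,t}^\top\beta_j^0+\varepsilon_{j,t},\qquad X_{j,t}\in\mathbb R^K,\quad j\le J,\quad t\le n.$$
The dimensions and the law of the data may depend on $n$.

**(A1)** The data at time $t$ are a measurable function, the same for all $t$, of $(\dots,\xi_{t-1},\xi_t)$, where the $\xi_t$ are i.i.d.

Let $\mathcal F_t=\sigma(\xi_r:r\le t)$. For a process $V_t$ of this form, let $V_t^*$ be its value when $\xi_0$ is replaced by an independent copy $\xi_0^*$. Fix $q\ge4$ and $\varsigma>0$ with $\varsigma\ne1/2-1/q$, and put $r_\varsigma=n^{1/q}\vee n^{1/2-\varsigma}$. The dependence adjusted norms of a family $V=\{V_t(a)\}$ are
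$$\Phi_\varsigma(V)=\sup_a\sup_{p\ge0}(p+1)^\varsigma\sum_{t\ge p}\|V_t(a)-V_t^*(a)\|_2,$$
$$\Omega(V)=\sup_{p\ge0}(p+1)^\varsigma\sum_{t\ge p}\Big\|\sup_a|V_t(a)-V_t^*(a)|\Big\|_q.$$
We also use $\Phi_0\le\Phi_\varsigma$, obtained by setting the exponent to zero.

The targets are the coefficients $\beta_i^0$, for $i=(j,k)$ in a set $G$. Let $Z_{i,t}=(Y_{j,t},X_{j,t})$, and let $W_{i,t}$ be $X_{j,t}$ without its $k$th entry. The nuisance function is $h=\theta^\top W_{i,t}\in\mathbb R^M$, where $M$ is fixed and each column of $\theta$ has at most $s$ nonzero entries, $s\ge1$. For $u=(i,\beta,\theta)$ and $u^0=(i,\beta_i^0,\theta_i^0)$, write
$$\psi_t(u)=\psi_i(Z_{i,t},\beta,\theta^\top W_{i,t}),\qquad \psi^0_{i,t}=\psi_t(u^0),$$
$$f_t(u)=\psi_t(u)-\psi^0_{i,t},\qquad \mu(u)=E\psi_t(u).$$
Set
$$a_n=\max(JK,n,e),\quad D_n=s\log a_n,\quad g_n=\{\log(e|G|)\}^{1/2},\quad e_n=n^{-1/2}g_n^{-1}.$$
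Given a nuisance estimator $\hat\theta_i$, the $Z$-estimator is any $\hat\beta_i\in\hat{\mathcal B}_i$ with
$$|E_n\psi(i,\hat\beta_i,\hat\theta_i)|\le\inf_{\beta\in\hat{\mathcal B}_i}|E_n\psi(i,\beta,\hat\theta_i)|+o(e_n).\tag{2.1}$$

**Example 1 (Mean and Median Regression).** Take $M=2$ and
$$\psi_i(Z_{i,t},\beta,h)=\chi(Y_{j,t}-X_{jk,t}\beta-h_1)(X_{jk,t}-h_2),$$
where $\chi(y)=y$ for the mean and $\chi(y)=1/2-\mathbf 1(y\le0)$ for the median. At the true parameters the argument of $\chi$ is $\varepsilon_{j,t}$. The second factor is then the residual $v_{i,t}$ from the linear projection of $X_{jk,t}$ on $W_{i,t}$.

## 3 Main Theorems

### 3.1 Conditions

We keep the labels of CHHW and omit the clauses we do not need. A dagger marks a requirement that their proof uses but their list leaves out or leaves unspecified; see Comment 3.1.

For nuisance sets $\Theta_i\ni\theta_i^0$ and $0<C\le\infty$, let
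$$\mathcal U_C=\{(i,\beta,\theta):i\in G,\ \beta\in\mathcal B_i,\ |\beta-\beta_i^0|\le C\rho_n,\ \theta\in\Theta_i\}.$$
Here $\rho_n\to0$. Below, $c_1>0$ is a constant, and
$$\bar\psi_i(\beta,h)=E\{\psi_i(Z_{i,t},\beta,h)\mid W_{i,t}\},\qquad h_i^0=\theta_i^{0\top}W_{i,t}.$$

**(C1)** Orthogonality: $E\{\partial_h\bar\psi_i(\beta_i^0,h_i^0)^\top\theta^\top W_{i,t}\}=0$ for $\theta\in\Theta_i$.

**(C2)** We have $\mu(u^0)=0$. The $\mathcal B_i$ are fixed closed intervals, with lengths bounded above and away from zero. With probability $1-o(1)$, $[\beta_i^0\pm c_1r_n]\subset\hat{\mathcal B}_i\subset\mathcal B_i$ for all $i$, where
$$r_n=n^{-1/2}\{\log(a_n/\epsilon)\}^{1/2}\Phi_\varsigma(\psi^0)+n^{-1}r_\varsigma\{\log(a_n/\epsilon)\}^{3/2}\Omega(\psi^0)\lesssim\rho_n.$$
Here† $\epsilon=a_n^{-\kappa}$ for a constant $\kappa\ge32/c_1^4$.

**(C3)** The function $\bar\psi_i$ is twice continuously differentiable. Its first derivatives at $(\beta,h_i^0)$, $\beta\in\mathcal B_i$, have bounded† second moments. On $\mathcal B_i\times\mathcal T_i$, where $\mathcal T_i$ is a cube centered at $h_i^0$, its second derivatives are dominated by a function $\ell_1(W_{i,t})$ with bounded† mean.

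**(C4)** The derivative $\phi_i=\partial_\beta\mu(u^0)$ satisfies $|\phi_i|\ge c_1$, and
$$2|\mu(i,\beta,\theta_i^0)|\ge|\phi_i(\beta-\beta_i^0)|\wedge c_1\quad\text{for }\beta\in\mathcal B_i.$$

**(C5)** With probability $1-o(1)$, $\hat\theta_i\in\Theta_i$ for all $i$. For $\theta\in\Theta_i$, the function $h=\theta^\top W_{i,t}$ lies in $\mathcal T_i$ and $E|h-h_i^0|_2^2\lesssim\rho_n^2$. Moreover†,
$$E\{\ell_1(W_{i,t})|h-h_i^0|_2^2\}\lesssim\rho_n^2,\qquad|\theta-\theta_i^0|_1\lesssim s^{1/2}\rho_n.$$

**(C6)** The envelope $F_t=\sup_{u\in\mathcal U_\infty}|\psi_t(u)|$ has $\|F_t\|_q\lesssim1$. For each $C$ there are a nonrandom† net $\mathcal N_C\subset\mathcal U_C$ with $\log|\mathcal N_C|\lesssim D_n$, and a map $\pi:\mathcal U_C\to\mathcal N_C$ preserving $i$, such that†
$$\sup_{u\in\mathcal U_C}\{E_n|\psi(u)-\psi(\pi u)|+|\mu(u)-\mu(\pi u)|\}=o_P(e_n).\tag{3.1}$$

**(C7)** $\omega_i:=E(n^{-1/2}\sum_{t=1}^n\psi^0_{i,t})^2\ge c_1$.

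**(C8)** With $\nu_n=\sup_{u\in\mathcal U_\infty}\|\psi_t(u)\|_2$,
$$\rho_{n,\upsilon}(L_{2n}D_n)^{1/2}+n^{-1/2}r_\varsigma D_n^{3/2}\|F_t\|_q+n^{1/2}\rho_n^2=o(g_n^{-1}),$$
$$(D_n/n)^{1/2}\nu_n+n^{-1}r_\varsigma D_n^{3/2}\|F_t\|_q\lesssim\rho_n.$$
Here $L_{2n}\ge1$ and $\|f_t(u)\|_2\lesssim L_{2n}^{1/2}\rho_{n,\upsilon}$ on $\mathcal U_C$ for finite $C$. In mean regression $\rho_{n,\upsilon}=s\rho_n$, and in median regression $\rho_{n,\upsilon}=\rho_n^{1/2}$.

**(C9)** The conditional mean $\tilde\psi_t(u)=E\{\psi_t(u)\mid\mathcal F_{t-1},W_{i,t}\}$ is continuously differentiable in $(\beta,\theta)$. Consider the two families
$$\rho_n\,\partial_\beta\tilde\psi_t,\qquad s^{1/2}\rho_n\,\partial_{\theta_{lm}}\tilde\psi_t,\tag{3.2}$$
evaluated along the segments from $u^0$ to $u\in\mathcal N_C$, with $(l,m)$ in the support of $\theta-\theta_i^0$. For finite $C$, each family $V$ satisfies
$$D_n^{1/2}\Phi_\varsigma(V)+n^{-1/2}r_\varsigma D_n^{3/2}\Omega(V)=o(g_n^{-1}).\tag{3.3}$$
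For $C=\infty$, each satisfies $\Phi_\varsigma(V)\lesssim\nu_n$ and $\Omega(V)\lesssim\|F_t\|_q$.

The first term of (C8) gives $Ef_t(u)^2=o(D_n^{-1}g_n^{-2})$ near the truth. The added condition is the sample version of this bound.

**(S)** For every finite $C$,
$$\max_{i\in G}\ \sup_{\beta\in\mathcal B_i,\,|\beta-\beta_i^0|\le C\rho_n}E_nf(i,\beta,\hat\theta_i)^2=o_P(D_n^{-1}g_n^{-2}).$$

**Comment 3.1 (The marked requirements).** CHHW take $\epsilon$ sufficiently small, which we quantify in (C2). Steps 1 and 3 of their proof suppose the moments in (C3) to be bounded and use the weighted bound in (C5). The $\ell_1$ bound is used in their Lemma B.6. That lemma also treats the net supplied by their entropy condition as nonrandom and as satisfying (3.1). Their (C9) is defined through this net. We list these properties as assumptions and do not claim that uniform entropy alone implies them. Their conditions (A2)–(A4) and (C10) are not needed for Theorem 3.1.

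### 3.2 Simultaneous Inference

**Theorem 3.1 (Uniform Bahadur Representation).** *Assume (A1), (C1)–(C9) and (S), and let $\sigma_i^2=\phi_i^{-2}\omega_i$. Then*
$$\max_{i\in G}\Big|n^{1/2}\sigma_i^{-1}(\hat\beta_i-\beta_i^0)+n^{-1/2}\sigma_i^{-1}\phi_i^{-1}\sum_{t=1}^n\psi^0_{i,t}\Big|=o_P(g_n^{-1}).\tag{3.4}$$

For the two leading scores, (3.1) and (S) can be checked without changing any growth rate.

**Corollary 3.1 (Mean and Median Regression).** *In Example 1, let $\mathcal N_C$ consist, for each $i$, of a maximal $a_n^{-2}$-separated set of parameters in the $\ell_1$ distance. Suppose that the fourth moments of $X_{jk,t}$, $\varepsilon_{j,t}$ and $v_{i,t}$ are bounded uniformly over all indices, both in the population and, in probability, in the sample.*

*For the median, suppose also that $\varepsilon_{j,t}$ has a uniformly bounded density given $(\mathcal F_{t-1},X_{j,t})$, and that the prediction errors satisfy*
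$$\max_iE_n|(\hat\theta_i-\theta_i^0)^\top W_i|_2^2\lesssim_P\rho_n^2.$$
*Then (3.1) and (S) follow from the remaining assumptions of Theorem 3.1.*

Some addition to the printed hypotheses is unavoidable.

**Theorem 3.2 (Failure without (S)).** *There are mean regression models satisfying (A1) and (C1)–(C9) above, as well as the printed conditions (A1)–(A4) and (C1)–(C10) of CHHW, for which the left side of (3.4) does not tend to zero in probability.*

**Comment 3.2 (Scope).** Theorem 3.1 covers general nonsmooth scores, both dependence regimes, and $|G|$ larger than $n$. The nuisance estimator may use the whole sample. Comment A.1 derives (S) from the bound asserted in the original proof. We do not treat the exponential moment variant (C9′), which CHHW discuss after their theorem.

# Supplementary Material

## A Detailed Proofs

### A.1 Some Useful Lemmas

In this subsection $a$ ranges over a finite set $\mathcal A$, $|x|_\infty=\max_a|x(a)|$, and $L\ge1\vee\log(2|\mathcal A|)$.

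**Lemma A.1.** *Let $x_t(a)$ be a finite integrable sequence adapted to a filtration, with conditional expectations $E_{t-1}$. Let $B>0$.*

*(i) There is a random variable $R\ge0$ such that, for all $a$,*
$$\Big|\sum_t\{x_t(a)-E_{t-1}x_t(a)\}\Big|\le\frac1{2B}\sum_tx_t(a)^2+2BL+R,$$
*and $ER\le2B+2B^{1-q}\sum_tE|x_t|_\infty^q$.*

*(ii) If $0\le x_t(a)\le B$, there is $R'\ge0$ with $ER'\le8BL$ such that, for all $a$,*
$$\sum_tx_t(a)\le2\sum_tE_{t-1}x_t(a)+R'.$$
*In (ii) the filtration may depend on $a$.*

**Proof.** For $y\ge-1/2$ we have $e^{y-y^2}\le1+y$, because the derivative of $\log(1+y)-y+y^2$ is $y(1+2y)/(1+y)$.

Suppose first that $|x_t|_\infty\le B$, and put $y_t=\pm x_t(a)/(2B)$. Then
$$E_{t-1}e^{y_t-y_t^2}\le1+E_{t-1}y_t\le e^{E_{t-1}y_t}.$$
Hence $T=\sum_t(y_t-E_{t-1}y_t-y_t^2)$ has $Ee^T\le1$. Maximizing over $a$ and the sign gives
$$E(\max T-L)_+\le Ee^{\max T-L}\le1.$$
Multiplication by $2B$ proves (i) with $ER\le2B$, even if the filtration depends on $a$. Part (ii) follows because $x^2/(2B)\le x/2$ on $[0,B]$.

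In general, apply the bounded case to $x_t\mathbf 1(|x_t|_\infty\le B)$ and add $\sum_t(z_t+E_{t-1}z_t)$ to $R$, where
$$z_t=|x_t|_\infty\mathbf 1(|x_t|_\infty>B)\le B^{1-q}|x_t|_\infty^q.\qquad\blacksquare$$

**Lemma A.2.** *Let $V_t(a)$ be centered processes of the form in (A1), with $\Phi_0=\Phi_0(V)$ and $\Omega=\Omega(V)<\infty$. There are $R,\Gamma\ge0$ such that*
$$\Big|\sum_{t=1}^nV_t\Big|_\infty\le4\sqrt{nL}\,\Phi_0+R,\qquad ER\lesssim\sqrt{n/L}\,\Phi_0+Lr_\varsigma\Omega,\tag{A.1}$$
$$\max_a\Big\{\sum_{t=1}^nV_t(a)^2\Big\}^{1/2}\le\sqrt{2n}\,\Phi_0+\Gamma,\qquad\|\Gamma\|_2\lesssim\sqrt L\,r_\varsigma\Omega.\tag{A.2}$$
*The constants depend only on $q$ and $\varsigma$.*

**Proof.** Let $\mathcal G_r=\sigma(\xi_r,\xi_{r+1},\dots)$ and
$$Q_{t,l}=E(V_t\mid\mathcal G_{t-l})-E(V_t\mid\mathcal G_{t-l+1}),\qquad l\ge0.$$
Then $V_t=\sum_lQ_{t,l}$ by martingale convergence, and $Q_{t,l}$ depends only on $\xi_{t-l},\dots,\xi_t$. Since $Q_{l,l}=E(V_l-V_l^*\mid\mathcal G_0)$, stationarity and Jensen's inequality give
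$$\|Q_{t,l}(a)\|_2\le d_l(a):=\|V_l(a)-V_l^*(a)\|_2,\qquad\big\||Q_{t,l}|_\infty\big\|_q\le\delta_l:=\big\||V_l-V_l^*|_\infty\big\|_q.$$
Lags with $\delta_l=0$ can be discarded, and we may assume $\Omega>0$.

*Step 1: squares.* Fix $l$, and put $m=(l+1)\wedge n$ and $b=(n/m)^{2/q}\delta_l^2$. The times $1,\dots,n$ fall into $m$ residue classes modulo $l+1$. Within each class the $Q_{t,l}$ are independent. Apply Lemma A.1(ii) to $Q_{t,l}(a)^2\wedge b$ in each class. The truncation removes at most $b^{1-q/2}\sum_t|Q_{t,l}|_\infty^q$, whose mean is at most $mb$. Therefore, for all $a$,
$$\sum_{t=1}^nQ_{t,l}(a)^2\le2n\,d_l(a)^2+\Gamma_l^2,\qquad E\Gamma_l^2\le9Lmb.$$
Taking square roots and summing over $l$, with $\Gamma=\sum_l\Gamma_l$, gives
$$\sum_l\Big\{\sum_{t=1}^nQ_{t,l}(a)^2\Big\}^{1/2}\le\sqrt{2n}\,\Phi_0+\Gamma.\tag{A.3}$$
Let $\alpha=1/2-1/q$. Since $m^\alpha\le\sum_{p=1}^mp^{\alpha-1}$,
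$$\|\Gamma\|_2\le3\sqrt L\,n^{1/q}\sum_{p=1}^np^{\alpha-1}\sum_{l\ge p-1}\delta_l\le3\sqrt L\,n^{1/q}\,\Omega\sum_{p=1}^np^{\alpha-1-\varsigma}\lesssim\sqrt L\,r_\varsigma\Omega.$$
Minkowski's inequality and (A.3) now give (A.2).

*Step 2: the sum.* Let $S=\sum_{t=1}^nV_t$. For $r\le n$, its reverse martingale differences are
$$\Delta_r=E(S\mid\mathcal G_r)-E(S\mid\mathcal G_{r+1})=\sum_lQ_{r+l,l}\mathbf 1(1\le r+l\le n).$$
By Minkowski's inequality and (A.3),
$$\sum_r\Delta_r(a)^2\le4n\Phi_0^2+2\Gamma^2,\qquad\sum_rE|\Delta_r|_\infty^q\le n\Big(\sum_l\delta_l\Big)^q\le n\Omega^q.$$
Apply Lemma A.1(i) to $\Delta_n,\Delta_{n-1},\dots,\Delta_{-p}$ with
$$B=\sqrt{n/L}\,\Phi_0+r_\varsigma\Omega\ge n^{1/q}\Omega.$$
The remainder in that lemma has mean at most $4B$. Hence
$$E\big(|E(S\mid\mathcal G_{-p})|_\infty-4\sqrt{nL}\,\Phi_0\big)_+\le\frac{E\Gamma^2}{r_\varsigma\Omega}+2Lr_\varsigma\Omega+4B.$$
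As $p\to\infty$, $E(S\mid\mathcal G_{-p})\to S$ in $L^1$. This proves (A.1). ∎

### A.2 Proof of Theorem 3.1

We work on the event that the inclusions in (C2) and (C5) hold. Taylor's formula with (C1), (C3) and (C5) gives
$$\mu(u)=\phi_i(\beta-\beta_i^0)+O(\rho_n^2)\quad\text{on }\mathcal U_C,\ C<\infty.\tag{A.4}$$
Expanding in $h$ alone gives $\mu(u)=\mu(i,\beta,\theta_i^0)+O(\rho_n)$ on $\mathcal U_\infty$. As $\mathcal B_i$ is bounded, (C4) yields
$$|\beta-\beta_i^0|\lesssim|\mu(u)|+\rho_n\quad\text{on }\mathcal U_\infty.\tag{A.5}$$
Taking the endpoint of $\mathcal B_i$ farthest from $\beta_i^0$ shows that $1\lesssim\nu_n\le\|F_t\|_q\lesssim1$. Thus (C8) implies
$$e_n\le(D_n/n)^{1/2}\lesssim\rho_n,\qquad\rho_n^2=o(e_n),\qquad r_\varsigma D_n^{3/2}g_n=o(n^{1/2}).\tag{A.6}$$

*Step 1: decomposition.* Put $\bar f_t(u)=E\{f_t(u)\mid\mathcal F_{t-1}\}-\mu(u)$ and write
$$E_n\psi(u)-E_n\psi_i^0-\mu(u)=\mathbb M_n(u)+E_n\bar f(u),\tag{A.7}$$
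where $\mathbb M_n(u)$ is the average of $f_t(u)-E\{f_t(u)\mid\mathcal F_{t-1}\}$. Since $|f_t|\le2F_t$, Lemma A.1(i) gives, for every nonrandom $B\ge n^{1/q}$,
$$|\mathbb M_n(u)|\le\frac{E_nf(u)^2}{2B}+O_P(BD_n/n)\quad\text{uniformly on }\mathcal N_C.\tag{A.8}$$

For the other part, $\bar f_t(u)+\mu(u)$ is the conditional expectation given $\mathcal F_{t-1}$ of
$$\tilde\psi_t(u)-\tilde\psi_t(u^0)=\int_0^1\big\langle\nabla\tilde\psi_t\{u^0+\tau(u-u^0)\},\,u-u^0\big\rangle\,d\tau,\tag{A.9}$$
where the gradient is in $(\beta,\theta)$. Conditioning on $\mathcal F_{t-1}$ does not increase $\Phi_\varsigma$ or $\Omega$. Indeed, the coupled difference of $E(V_t\mid\mathcal F_{t-1})$ is zero for $t=0$ and equals $E(V_t-V_t^*\mid\mathcal F_{t-1},\xi_0^*)$ for $t\ge1$, so Jensen's inequality applies.

Now let $w(u)\gtrsim1+|\beta-\beta_i^0|/\rho_n$ be nonrandom weights. By (C5), the integrand in (A.9) divided by $w(u)$ is a linear combination of members of the two families (3.2), with coefficients of bounded $\ell_1$ norm. By the triangle inequality,
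$$\{\bar f_t(u)/w(u):u\in\mathcal N_C\}\ \text{ obeys the bounds in (C9)}.\tag{A.10}$$

*Step 2: local expansion.* Fix $C<\infty$. Using (A.10) with $w=1$, and then (A.1) with $L$ a multiple of $D_n$, we get $\max_{\mathcal N_C}|E_n\bar f|=o_P(e_n)$.

Since $\max_{t\le n}F_t\lesssim_Pn^{1/q}$, (3.1) and (A.6) give
$$\sup_{\mathcal U_C}E_n\{f(u)-f(\pi u)\}^2=o_P(n^{1/q}e_n)=o_P(D_n^{-1}g_n^{-2}).\tag{A.11}$$
By (S), we can therefore choose a nonrandom $\lambda_n\to0$ so slowly that
$$E_nf(\pi u)^2\lesssim_P\frac{\lambda_n^2}{D_ng_n^2},\qquad B:=\frac{\lambda_nn^{1/2}}{D_ng_n}\ge n^{1/q},$$
uniformly over $u=(i,\beta,\hat\theta_i)\in\mathcal U_C$. Then (A.8) gives $|\mathbb M_n(\pi u)|\lesssim_P\lambda_ne_n$. Combining (A.7), (3.1) and (A.4), we obtain, uniformly over these $u$,
$$E_n\psi(i,\beta,\hat\theta_i)=E_n\psi_i^0+\phi_i(\beta-\beta_i^0)+o_P(e_n).\tag{A.12}$$

*Step 3: an approximate root.* Apply (A.1) to $\psi^0$ with $L=2\log a_n\to\infty$. By the definition of $r_n$,
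$$\max_i|E_n\psi_i^0|\le\big\{4\sqrt{2/(1+\kappa)}+o_P(1)\big\}r_n.$$
This is at most $c_1^2r_n$ with probability $1-o(1)$. On that event, $\beta_i^0-\phi_i^{-1}E_n\psi_i^0$ is within $c_1r_n\lesssim\rho_n$ of $\beta_i^0$ and belongs to $\hat{\mathcal B}_i$. Substituting it in (A.12) and using (2.1) gives
$$\max_i|E_n\psi(\hat u_i)|=o_P(e_n),\qquad\hat u_i=(i,\hat\beta_i,\hat\theta_i).\tag{A.13}$$

*Step 4: localization.* Let $A_n\to\infty$ be arbitrary. On $\mathcal N_\infty$ take $w(u)=A_n+|\mu(u)|/\rho_n$, which is admissible by (A.5). By (A.10), the family $V=\bar f/w$ has $\Phi_\varsigma(V)+\Omega(V)\lesssim1$. Also $\|V_t(u)\|_2\lesssim1/A_n$. Splitting the sum over lags at $p$ gives
$$\Phi_0(V)\lesssim\inf_{p\ge1}(p/A_n+p^{-\varsigma})\to0.$$
Hence (A.1) and (A.6) give $\max_{\mathcal N_\infty}|E_nV|=o_P(\rho_n)$.

Next, $\max_{\mathcal N_\infty}|\mathbb M_n|\lesssim_P\rho_n$ by (A.8) with $B=(n/D_n)^{1/2}$, and $\max_i|E_n\psi_i^0|\lesssim_P\rho_n$ by Step 3. So (A.7) and (3.1) yield
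$$|E_n\psi(u)-\mu(u)|\le o_P(1)\{A_n\rho_n+|\mu(u)|\}\quad\text{uniformly on }\mathcal U_\infty.$$
Together with (A.13), this gives $\max_i|\mu(\hat u_i)|=o_P(A_n\rho_n)$. Since $A_n\to\infty$ was arbitrary, the maximum is $O_P(\rho_n)$. By (A.5), so is $\max_i|\hat\beta_i-\beta_i^0|$.

We may therefore put $\beta=\hat\beta_i$ in (A.12). With (A.13), this gives
$$\max_i|\phi_i(\hat\beta_i-\beta_i^0)+E_n\psi_i^0|=o_P(e_n).$$
Multiplying the $i$th term by $(n/\omega_i)^{1/2}\le(n/c_1)^{1/2}$ proves (3.4). ∎

**Comment A.1 (The original argument implies (S)).** Let $d_t(u)=f_t(u)-E\{f_t(u)\mid\mathcal F_{t-1},W_{i,t}\}$ on $\mathcal N_C$, with $C<\infty$. The proof of Lemma B.6 in CHHW asserts that
$$\Phi_\varsigma(d)\lesssim L_{2n}^{1/2}\rho_{n,\upsilon},\qquad\Omega(d)\lesssim\|F_t\|_q.$$
Suppose this holds. Then $d$ satisfies (3.3) by (C8), and $f-d$ satisfies it by (A.9). Applying (A.2) to $f-\mu$ gives
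$$\max_{\mathcal N_C}E_n(f-\mu)^2=o_P(D_n^{-1}g_n^{-2}).$$
By (C8), $\mu^2\le Ef^2$ obeys the same bound. Condition (S) now follows from (A.11).

### A.3 Proof of Corollary 3.1

Dropping indices, write $\psi_t(u)=\chi(\varepsilon_t-X_t^\top\delta)(v_t-W_t^\top\eta)$, where $(\delta,\eta)$ collects the coordinates of $u-u^0$. By (C8), $s\rho_n^2\to0$, so $|\delta|_1+|\eta|_1\lesssim1$. Counting supports and comparing volumes gives $\log|\mathcal N_C|\lesssim D_n$. Let $\pi u$ be a nearest net point, with coordinates $(\delta',\eta')$.

Let $H_t$ be one plus the largest of all $|X_{jk,t}|$, $|\varepsilon_{j,t}|$ and $|v_{i,t}|$. Then $EH_t^4\lesssim a_n$.

*Mean regression.* We have $|\psi_t(u)-\psi_t(\pi u)|\lesssim a_n^{-2}H_t^2$, which gives (3.1). Moreover,
$$f_t(u)=-(X_t^\top\delta)(v_t-W_t^\top\eta)-\varepsilon_tW_t^\top\eta.$$
For finite $C$, $|\delta|_1+|\eta|_1\lesssim s^{1/2}\rho_n$ on $\mathcal U_C$. The Cauchy–Schwarz and Minkowski inequalities in the sample give $\sup_{\mathcal U_C}E_nf^2\lesssim_Ps\rho_n^2$. By (C8), this implies (S).

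*Median regression.* Here $|v_t-W_t^\top\eta|\le2F_t$, so
$$|\psi_t(u)-\psi_t(\pi u)|\le a_n^{-2}H_t+2F_tI_t,\qquad I_t=\mathbf 1(|\varepsilon_t-X_t^\top\delta'|\le a_n^{-2}|X_t|_\infty).$$
Use the filtration $\sigma(\mathcal F_t,X_{j,t+1})$. The conditional mean of $I_t$ is $O(a_n^{-2}H_t)$, so Lemma A.1(ii) gives $\max_{\mathcal N_C}E_nI\lesssim_PD_n/n$. Consequently,
$$E_n(FI)\lesssim_Pn^{1/q-1}D_n,\qquad E(F_tI_t)\le\|F_t\|_2(EI_t)^{1/2}\lesssim a_n^{-7/8}.$$
Both rates are $o(e_n)$, which proves (3.1).

For (S), put $B=n^{2/q}D_n$. With probability $1-o(1)$, all $v_{i,t}^2$ with $t\le n$ are at most $B$. On that event $f_t(u)^2\lesssim y_t+(W_t^\top\eta)^2$, where
$$y_t=(v_t^2\wedge B)\,\mathbf 1(|\varepsilon_t|\le|X_t^\top\delta'|+a_n^{-2}|X_t|_\infty).$$
Lemma A.1(ii) and the density bound give, uniformly in $u$,
$$E_ny\lesssim E_n\{v^2(|X^\top\delta|+2a_n^{-2}H)\}+O_P(BD_n/n).$$
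For $\theta=\hat\theta_i$ and $|\beta-\beta_i^0|\le C\rho_n$, the Cauchy–Schwarz inequality and the prediction bound now yield
$$E_nf(u)^2\lesssim_P\rho_n+n^{2/q-1}D_n^2.$$
This is $o(D_n^{-1}g_n^{-2})$ by (C8) and (A.6). ∎

## B Supplementary Example

**Proof of Theorem 3.2.** The idea is to give each equation a very rare, long spell of high volatility. The spell barely affects the moments of any one equation, but among many equations one of them will experience it.

Take $K=2$, $s=1$, $q=8$, $\varsigma=1$, $\rho=\rho_n=n^{-1/3}$ and $J=n^{49}$. The equations are independent copies of the following model. Generate four independent i.i.d. sequences:

- $X_t$ is uniform on $\{0,1\}$;
- $W_t$ is uniform on $\{-1,1\}$;
- $z_t$ has a fixed smooth symmetric density supported in $[-1,1]$;
- $b_t$ is Bernoulli with mean $n^{-48}$.

Put
$$I_t=\max_{0\le l<n}b_{t-l},\qquad\varepsilon_t=z_t\{1+\rho^{-1}I_t(1-X_t)\},\qquad Y_t=X_t+\varepsilon_t.$$
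The regressors are $(X_t,W_t)$. In each equation the target is the coefficient $\beta^0=1$ of $X_t$, and $\theta^0=0$. Use the mean regression score with
$$\mathcal B=\hat{\mathcal B}=[0,2],\qquad\Theta=[-\rho,\rho]^2,\qquad\mathcal T=[-1,1]^2,\qquad\hat\theta=(0,\rho).$$
Let $\hat\beta$ attain the infimum in (2.1).

*Verification of (A1)–(A4) and (C10) of CHHW.* The representation (A1) holds, and the errors are uncorrelated with the regressors. By Hoeffding's inequality the Gram matrices converge to $\operatorname{diag}(1/2,1)$ uniformly over the equations. This gives the restricted eigenvalue condition (A2).

We have $\|\varepsilon_t\|_{16}\lesssim1$. Also $\|\varepsilon_t-\varepsilon_t^*\|_{16}\lesssim n^{1/3-3}$ for $1\le t<n$, and the difference vanishes for $t\ge n$. Thus the dependence adjusted norms of order $2q$ are bounded in each equation, which gives (A3). They are also bounded away from zero, and $K$ is fixed. The equation-wise condition (A4) then only requires powers of $\log n$ to be of smaller order than powers of $n$.

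The error density is symmetric and smooth. It and its derivative are bounded uniformly in $n$, as (C10) requires.

*Verification of (C1)–(C9).* Since $\varepsilon_tX_t=z_tX_t$ and $\rho|\varepsilon_t|\le2$, the envelope is at most $7$. The true scores $\psi_t^0=z_tX_t$ are bounded and i.i.d., with $\omega=Ez_t^2/2$. This gives (C2) and (C7).

Given either $W_t$ or $(\mathcal F_{t-1},W_t)$, the conditional mean of the score is
$$\tfrac12(1-\beta)(1-h_2)-h_1(\tfrac12-h_2).$$
This gives (C1), (C3) and (C4), with $\phi=-1/2$ and constant $\ell_1$. Condition (C5) is then immediate. Since $E\varepsilon_t^2\lesssim1$, the mean square continuity clause in the printed (C3) holds with exponent $2$ and bounded $L_{2n}$.

Each score class lies in a linear space of fixed dimension, which gives the printed entropy condition. The scores are $O(\rho^{-1})$-Lipschitz in the parameters, so a grid of mesh $n^{-2}$ satisfies (3.1).

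The derivatives in (3.2) are uniformly bounded functions of $W_t$ alone, so their norms $\Phi_\varsigma$ and $\Omega$ are bounded. Finally, $D_n$ and $g_n^2$ are of order $\log n$. Hence (C8) and (C9) hold.

*Failure of the conclusion.* With probability at least $1-e^{-n}$, some equation has $b_1=1$, and therefore $I_1=\dots=I_n=1$. Select the first such equation. This choice is independent of all the variables $X$, $W$ and $z$. For that equation, with probability $1-o(1)$,
$$\hat\beta-1=\frac{E_n\{\varepsilon(X-\rho W)\}}{E_n\{X(X-\rho W)\}}=\frac{E_n(zX)-E_n\{zW(\rho+1-X)\}}{1/2+o_P(1)}.$$
Its term inside the absolute value in (3.4) is therefore
$$-\omega^{-1/2}n^{1/2}E_n\{zW(1-X)\}+o_P(1).$$
The summands are i.i.d. with mean zero and variance $\omega$. This term converges in law to $N(0,1)$, so the maximum in (3.4) does not tend to zero. ∎

## References

Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. *Journal of Econometrics* 235, 1114–1143.

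Belloni, A., Chernozhukov, V. and Kato, K. (2015). Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. *Biometrika* 102, 77–94.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321–352.

Chernozhukov, V., Härdle, W. K., Huang, C. and Wang, W. (2021). LASSO-driven inference in time and space. *Annals of Statistics* 49, 1702–1735. arXiv:1806.05081.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electronic Journal of Probability* 20, 1–22.

Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statistica Sinica* 23, 1257–1272.

Luo, T. and Zhou, Z. (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.

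Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

Phandoidaen, N. and Richter, S. (2021). Empirical process theory for nonsmooth functions under functional dependence. arXiv:2108.08512.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* 102, 14150–14154.

Wu, W. B. (2007). M-estimation of linear models with dependent errors. *Annals of Statistics* 35, 495–521.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Annals of Statistics* 45, 1895–1919.
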